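# The optimal randomization test of Neyman's null hypothesis in the analysis of variance

Claude

*Autonomous unpublished manuscript*

## Summary

Tests of Neyman's null hypothesis are studied in completely randomized experiments with $J$ treatments on a fixed finite population. Existing large-sample tests control the type I error by overestimating a covariance matrix that cannot be identified. The local power attainable by all asymptotically valid tests is characterized through a normal limit experiment, and an optimal Fisher randomization test is constructed. With three or more treatments, every Wald test based on a conservative covariance estimator is shown to be inadmissible. When the outcome distributions are close to one another, the optimal test uses the covariance matrix of the rank-preserving population, although this matrix is not conservative. For location-scale outcomes with moderately unequal variances, it differs from the usual studentized statistic only in one set of weights.

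*Some key words:* Fisher randomization test; Least favourable distribution; Limit experiment; One-way layout; Rank preservation.

## 1. Introduction

A randomized experiment never reveals two potential outcomes of the same unit, so the variance of an estimated effect is not identified. Neyman (1923) responded by estimating an upper bound. Ding & Dasgupta (2018) applied this approach to the analysis of variance. They proposed a Fisher randomization test with a studentized statistic $X^2$, which is exact under Fisher's sharp null hypothesis and asymptotically conservative under Neyman's null hypothesis. They attributed the conservativeness to finite population inference itself. Wu & Ding (2021) and Cohen & Fogarty (2022) extended the method to general hypotheses and statistics, again through conservative covariance estimators.

The bounds have since been sharpened. Aronow et al. (2014) found the best variance bound for two treatments, and Imbens & Menzel (2021) built a bootstrap on it. Gao et al. (2024) used multi-marginal transport for more treatments, and Harshaw et al. (2021) optimized bounds for general designs. Sudijono et al. (2026a,b) studied minimax estimation and the finite-sample validity of two-treatment tests with binary outcomes. This literature leaves open how much power a valid test of several contrasts can have, and whether a covariance bound is the right way to obtain it.

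We answer both questions. Section 3 identifies the attainable local power functions, with no restriction on the form of the test, and proves that some conservativeness is unavoidable. Section 4 constructs an optimal test. Section 5 shows that bounding the covariance is optimal for two treatments and inadmissible for three or more. Section 6 gives a replacement for $X^2$ in closed form. Proofs are in the Supplementary Material.

## 2. Completely randomized experiment with $J$ treatments

Unit $i$ has fixed potential outcomes $Y_i=\{Y_i(1),\ldots,Y_i(J)\}^{\mathrm T}$ $(i=1,\ldots,N)$, with average $\bar Y$. The assignment $W$ divides the units uniformly at random into groups of sizes $N_1,\ldots,N_J$. Group $j$ has observed mean $\bar Y^{\rm obs}(j)$, variance $s_j^2$ and empirical distribution $\hat G_j$. Let $r=J-1$, fix an $r\times J$ matrix $K$ of rank $r$ whose rows sum to zero, and define
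$$\theta_N=N^{1/2}K\bar Y,\qquad Z=N^{1/2}K\bar Y^{\rm obs}.$$
The two null hypotheses are
$$H_0({\rm Fisher}):Y_i(1)=\cdots=Y_i(J)\ \text{ for all } i,\qquad H_0({\rm Neyman}):\theta_N=0 .$$

**Condition 1.** As $N\to\infty$, $N_j/N\to p_j>0$. The empirical distribution of $Y_1,\ldots,Y_N$ converges, weakly and in second moments, to a law $\gamma$ with variances $\sigma_j^2>0$.

This is convergence in the quadratic Wasserstein distance, which we use for all distances between laws. A *$(\theta,\gamma)$-sequence* is a sequence of populations satisfying Condition 1 with $\theta_N=\theta$ for every $N$. The marginals $G=(G_1,\ldots,G_J)$ of $\gamma$ then have a common mean, and the theorems below refer to such $G$.

Let $\Sigma(\gamma)$ be the covariance matrix of $\gamma$, and let $D={\rm diag}(\sigma_j^2/p_j)$. Condition 1 gives convergent covariances and $\max_i|Y_i-\bar Y|^2/N\to0$. The finite population central limit theorem (Li & Ding, 2017, Theorem 5) therefore gives, along a $(\theta,\gamma)$-sequence,
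$$Z\to\mathcal N\{\theta,V(\gamma)\},\qquad V(\gamma)=K\{D-\Sigma(\gamma)\}K^{\mathrm T}.\tag{1}$$

Write $\Gamma(G)$ for the set of joint laws, or couplings, with marginals $G$, and put
$$\mathcal V(G)=\{V(\gamma):\gamma\in\Gamma(G)\}.$$
We call $\gamma$ *nonsingular* if $V(\gamma)$ is. Three matrices recur.

- Neyman's bound is $V_0=KDK^{\mathrm T}$. The statistic of Ding & Dasgupta (2018) is $X^2=Z^{\mathrm T}V_0^{-1}Z$ with $s_j^2$ in place of $\sigma_j^2$.
- Independent potential outcomes give $V_1\in\mathcal V(G)$.
- The rank-preserving coupling $\{G_1^{-1}(U),\ldots,G_J^{-1}(U)\}$, with $U$ uniform on $(0,1)$, gives $V_*\in\mathcal V(G)$.

Sample versions use $\hat G=(\hat G_1,\ldots,\hat G_J)$ and $N_j/N$, and a statistic is set to zero if some $s_j=0$. Throughout, $\alpha\in(0,1)$ is the level and $x$ is the $1-\alpha$ quantile of $\chi^2_r$.

## 3. The power attainable under Neyman's null hypothesis

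A test $\phi_N$ is any measurable function of the assignment and the observed outcomes with values in $[0,1]$. Its lower and upper local rejection probabilities are
$$\beta_-(\theta,\gamma)=\inf\liminf_N E(\phi_N),\qquad \beta_+(\theta,\gamma)=\sup\limsup_N E(\phi_N),$$
where the infimum and supremum run over all $(\theta,\gamma)$-sequences. Thus $\beta_-$ is the power that the test guarantees. The two functions agree for the usual tests. The infimum prevents a test from gaining credit by guessing one particular population.

**Definition 1.** A sequence of tests is *valid* if $\beta_+(0,\gamma)\le\alpha$ for every $\gamma$. It is *exact* if $E(\phi_N)\le\alpha$ under $H_0({\rm Fisher})$ for every $N$.

For $\phi:\mathbb R^r\to[0,1]$, let $\pi_\phi(\theta,V)$ be its expectation under $\mathcal N(\theta,V)$. Say that $\phi$ has *level $\alpha$ at $G$* if $\pi_\phi(0,V)\le\alpha$ for all nonsingular $V\in\mathcal V(G)$.

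**Theorem 1.** *Fix $G$.*

*(i) For every sequence of tests there is a function $\phi$ such that*
$$\beta_-(\theta,\gamma)\le\pi_\phi\{\theta,V(\gamma)\}\le\beta_+(\theta,\gamma)$$
*for all $\theta$ and all nonsingular $\gamma\in\Gamma(G)$. If the sequence is valid, $\phi$ has level $\alpha$ at $G$.*

*(ii) If $\phi$ has level $\alpha$ at $G$ and $0<\epsilon<1$, there is a valid and exact sequence of tests with*
$$\beta_-(\theta,\gamma)=\pi_\phi\{(1-\epsilon)^{1/2}\theta,\ (1-\epsilon)V(\gamma)+\epsilon V_1\}$$
*for all $\theta$ and all $\gamma\in\Gamma(G)$. For nonsingular $\gamma$, this tends to $\pi_\phi\{\theta,V(\gamma)\}$ as $\epsilon\to0$.*

Testing Neyman's null hypothesis is therefore asymptotically the same as testing $\theta=0$ from one observation of $\mathcal N(\theta,V)$, with $V$ an unknown member of $\mathcal V(G)$. Exactness under Fisher's null hypothesis has no asymptotic cost.

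**Remark 1.** Theorem 1 is a finite population counterpart of Le Cam's representation theorem (van der Vaart, 1998, Theorem 15.1). Here the observed data from different populations can have disjoint supports, so the usual likelihood expansion is unavailable. Our proof uses Bayesian imputation of the missing outcomes with an unidentified association, in the spirit of Rubin (1978).

The next result confirms the interpretation of conservativeness given by Ding & Dasgupta (2018).

**Corollary 1.** *Suppose a valid sequence of tests has $\beta_-(0,\gamma)=\alpha$ for all $\gamma\in\Gamma(G)$. Then $\beta_-(\theta,\gamma)+\beta_-(-\theta,\gamma)\le2\alpha$ for all $\theta$ and all nonsingular $\gamma\in\Gamma(G)$.*

## 4. An optimal Fisher randomization test

The alternative has many directions, so we compare tests by their integrated type II error
$$\mathcal E(\gamma)=\int_{\mathbb R^r}\{1-\beta_-(\theta,\gamma)\}\,d\theta ,$$
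read as a lower integral if necessary. A test that accepts when $Z\in A$ has $\mathcal E={\rm vol}(A)$. This is also the scaled volume of the corresponding confidence region (Pratt, 1961). Define
$$v(G)=\inf\Big\{\int(1-\phi)\,dz:\ \phi\text{ has level }\alpha\text{ at }G\Big\}.$$

Let $n(z;V)$ be the $\mathcal N(0,V)$ density, and let $\mathcal W$ be a compact set of positive definite matrices. Among sets with probability at least $1-\alpha$ under $\mathcal N(0,V)$ for every $V\in\mathcal W$, there is an essentially unique one of least volume (Lemma S3). It has the form
$$A(\mathcal W)=\Big\{z:\int n(z;V)\,\Lambda(dV)>1\Big\},\tag{2}$$
where $\Lambda$ is a least favourable measure of the kind computed by Elliott et al. (2015). Write $\|z\|_A=\inf\{s>0:z/s\in A\}$.

The set $\mathcal V(G)$ contains a singular matrix only in exceptional cases, which we handle as follows. Let $\lambda(G)$ be the smallest eigenvalue of $V_0^{-1}V$ over $V\in\mathcal V(G)$. Fix an arbitrarily small $\epsilon_0\in(0,1)$, and put
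$$\epsilon(G)=\max\{\epsilon_0-\lambda(G),0\},\qquad \mathcal W(G)=\{1-\epsilon(G)\}\mathcal V(G)+\epsilon(G)V_1 .$$
With $\xi$ an independent standard normal vector and $\hat\epsilon=\epsilon(\hat G)$, define
$$T=\big\|(1-\hat\epsilon)^{1/2}Z+\hat\epsilon^{1/2}\hat V_1^{1/2}\xi\big\|_{A\{\mathcal W(\hat G)\}}.$$
Its randomization distribution is obtained by redrawing $(W,\xi)$ with the observed outcomes fixed. When $\lambda(\hat G)\ge\epsilon_0$, the statistic is simply $\|Z\|_{A\{\mathcal V(\hat G)\}}$.

**Theorem 2.** *(i) Every valid sequence of tests has $\mathcal E(\gamma)\ge v(G)$ for every $G$ and every nonsingular $\gamma\in\Gamma(G)$.*

*(ii) The Fisher randomization test using $T$ is valid and exact. For every $G$ and $\gamma\in\Gamma(G)$ it has*
$$\mathcal E(\gamma)\le\{1-\epsilon(G)\}^{-r/2}v(G).$$
*In particular, it attains the lower bound whenever $\lambda(G)\ge\epsilon_0$.*

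The same test is optimal at every coupling, although the coupling cannot be learned from the data.

## 5. Inadmissibility of conservative covariance estimation

Let $M(G)$ be a continuous function with positive definite values. It is *conservative* if $M(G)\succeq V$ for all $G$ and all $V\in\mathcal V(G)$. The Wald test that rejects when $Z^{\mathrm T}M(\hat G)^{-1}Z>x$ is then valid.

For any $M$, conservative or not, let $x_M(G)$ be the largest $1-\alpha$ quantile of $z^{\mathrm T}M(G)^{-1}z$ over the laws $z\sim\mathcal N(0,V)$ with $V\in\mathcal V(G)$. Define
$$T_M=Z^{\mathrm T}M(\hat G)^{-1}Z\big/x_M(\hat G).$$

**Theorem 3.** *(i) The Fisher randomization test using $T_M$ is valid and exact.*

*(ii) For $J\ge3$, $\mathcal V(G)$ has a largest element in the positive semidefinite order if and only if $G_1=\cdots=G_J$.*

*(iii) If $J\ge3$ and $M$ is conservative, then $x_M(G)\le x$, with strict inequality whenever the $G_j$ are not all equal. At such $G$, the test in (i) has strictly greater limiting power than the Wald test for every $\theta$ and every nonsingular $\gamma$.*

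Thus no improvement of the covariance bound can make the Wald test admissible. In particular, $X^2$ can be improved at every heteroskedastic population, which is the setting for which it was proposed. The next theorem identifies a better matrix.

**Theorem 4.** *If $x_{V_*}(G)=x$, the Fisher randomization test using $T_{V_*}$ has $\mathcal E(\gamma)=v(G)$ for all nonsingular $\gamma\in\Gamma(G)$. The equality $x_{V_*}(G)=x$ holds for all $G$ when $J=2$. For every $J$, it holds on an open set containing all $G$ with $G_1=\cdots=G_J$.*

For $J=2$, $V_*$ is the bound of Aronow et al. (2014). For $J\ge3$ and unequal marginals, Theorem 3(ii) shows that $V_*$ understates the variance of some contrast under some coupling. On the open set of Theorem 4, the $\chi^2_r$ critical value is nevertheless valid. Any coupling that raises the variance in one direction lowers it enough in the others.

## 6. A statistic in closed form

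The statistic $X^2$ equals the minimum over $\mu$ of $\sum_jN_j\{\bar Y^{\rm obs}(j)-\mu\}^2/s_j^2$. It therefore centres the group means with weights $N_j/s_j^2$. We centre them with weights $N_j/s_j$:
$$X_*^2=\sum_{j=1}^J\frac{N_j}{s_j^2}\{\bar Y^{\rm obs}(j)-\bar Y_*\}^2,\qquad \bar Y_*=\frac{\sum_j(N_j/s_j)\bar Y^{\rm obs}(j)}{\sum_jN_j/s_j}.$$
Then $X_*^2\ge X^2$ for every dataset, and both have the limiting randomization distribution $\chi^2_{J-1}$. To measure heteroskedasticity, define
$$\omega_j=\frac{\sigma_j^{-1}}{\sum_lp_l\sigma_l^{-1}},\qquad \nu=\sum_jp_j(\omega_j-1)^2 .$$

**Condition 2.** For some $u\in(\nu,1]$,
$$u\min_j\omega_j\ge\nu,\qquad u+\frac{3(1+u)\nu^2}{(J+3)(u-\nu)(1+\nu)}\le\frac{J+1}{x}.$$

**Theorem 5.** *Let $J\ge3$, and suppose that the variances of $G$ satisfy Condition 2. The Fisher randomization test using $X_*^2$ has $\beta_+(0,\gamma)\le\alpha$ for all $\gamma\in\Gamma(G)$.*

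*If, in addition, the $G_j$ belong to one location-scale family, the test has $\mathcal E(\gamma)=v(G)$ for all nonsingular $\gamma\in\Gamma(G)$. The test using $X^2$ then has $\mathcal E(\gamma)=(1+\nu)^{1/2}v(G)$.*

**Corollary 2.** *At level $0.05$, Condition 2 holds for every $J\ge3$ and every allocation whenever $\max_j\sigma_j\le2.5\min_j\sigma_j$.*

For illustration, take the limits of simulation cases 2.1 and 3.1 of Ding & Dasgupta (2018). Their standard deviations are $(1,2,3)$, with proportions $(1/6,1/3,1/2)$ and $(1/2,1/3,1/6)$. These give $\nu=2/9$ and $\nu=2/13$, and Condition 2 holds in both with $u=0.45$. Hence $X_*^2$ is optimal in both. To give a confidence region of the same area, $X^2$ needs about 11% and 7% more units.

**Remark 2.** Some restriction on the variances is needed. For three equal groups with normal marginals and standard deviations $(1,5,5)$, the test using $X_*^2$ is invalid at every level. The tests using $T$ and $T_{V_*}$ remain valid there.

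## 7. Discussion

With one contrast, the unidentified variance has a largest possible value, and it is optimal to act as if that value were true. With several contrasts, a largest covariance matrix exists only when the marginals coincide. A conservative matrix then protects against a combination of variances that no population can produce. The optimal test protects only against the populations compatible with the marginals.

Our results are asymptotic, keep $J$ fixed and use no covariates. We have not studied finite-sample performance under $H_0({\rm Neyman})$. Computing $T$ or $T_{V_*}$ requires optimization over couplings of $J$ empirical distributions, which may be expensive for large $J$. The statistic $X_*^2$ needs only the group sizes, means and variances.

# Supplementary Material

## S1. Proofs

We begin with three lemmas. All continuity statements hold jointly in $G$ and $(p_1,\ldots,p_J)$.

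**Lemma S1.** *The set $\mathcal V(G)$ is compact and convex, and is continuous in $G$ in the Hausdorff distance. The matrices $V_0,V_1,V_*$ are continuous and positive definite. Every $V\in\mathcal V(G)$ satisfies $V\preceq V_0$, and $V_*=V_0$ if the marginals are equal. Finally, $V(\gamma)-V_*=K\Delta K^{\mathrm T}$, where $\Delta$ has zero diagonal and nonnegative entries.*

*Proof.* The set $\Gamma(G)$ is convex and compact, and $V(\gamma)$ is affine and continuous on it. By gluing optimal couplings of the marginals, each $\gamma\in\Gamma(G)$ is within squared distance $\sum_j{\rm dist}(G_j,G_j')^2$ of a member of $\Gamma(G')$. This gives the continuity of $\mathcal V$. Quantile functions converge in $L^2$, which gives that of $V_*$.

For centred $Y\sim\gamma$ and a nonzero contrast $c$, the Cauchy–Schwarz inequality gives $(c^{\mathrm T}Y)^2\le\sum_jc_j^2Y(j)^2/p_j$. Hence $V(\gamma)$ is singular only if, for some such $c$, the variables $c_jY(j)/p_j$ coincide almost surely. Since $c$ has entries of both signs, two outcomes then have correlation $-1$. This excludes $V_1$ and $V_*$.

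The statements about $V_0$ follow from (1). The last statement is the rearrangement inequality: rank preservation maximizes every pairwise covariance. $\square$

**Lemma S2.** *Let $t(z,G,\xi)$ be continuous. Suppose that, for equal marginals and $z\sim\mathcal N(0,V_0)$, the distribution function of $t$ is continuous and strictly increasing at $1$, with value $1-\alpha$. Then the Fisher randomization test using $t(Z,\hat G,\xi)$ is exact. Along a $(\theta,\gamma)$-sequence its rejection probability tends to ${\rm pr}\{t(z,G,\xi)>1\}$, where $z\sim\mathcal N\{\theta,V(\gamma)\}$, provided that this limit law has no atom at $1$.*

*Proof.* Exactness holds for any statistic. Sample averages of bounded functions have variance $O(N^{-1})$, and Condition 1 makes the squared outcomes uniformly integrable. Hence $\hat G\to G$ in probability, and (1) gives the limit law of the statistic.

As in Wu & Ding (2021), the randomization distribution is the sampling distribution for the imputed population, in which every potential outcome equals the observed one. This population satisfies $H_0({\rm Fisher})$. It converges in probability to the rank-preserving coupling of $J$ copies of $\sum_jp_jG_j$. Applying the first paragraph along almost surely convergent subsequences shows that the critical value tends to $1$ in probability. $\square$

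**Lemma S3.** *Let $\mathcal W$ be a compact set of positive definite matrices. Consider functions $a:\mathbb R^r\to[0,1]$ with $\int a(z)n(z;V)\,dz\ge1-\alpha$ for all $V\in\mathcal W$. Among them, $\int a$ is minimized by the indicator of a set (2), uniquely up to null sets. The function $\|z\|_{A(\mathcal W)}$ is jointly continuous in $(z,\mathcal W)$. If $M\in\mathcal W$ and the ellipsoid $\{z^{\mathrm T}M^{-1}z<x\}$ satisfies the constraints, then it equals $A(\mathcal W)$.*

*Proof.* For a finite measure $\Lambda$ on $\mathcal W$, put $g(z)=\int n(z;V)\Lambda(dV)$ and
$$h(\Lambda)=(1-\alpha)\Lambda(\mathcal W)-\int(g-1)_+\,dz.$$
Take a ball $B$ with probability at least $1-\alpha/2$ under every $V\in\mathcal W$. Then $h(\Lambda)\le{\rm vol}(B)-\alpha\Lambda(\mathcal W)/2$. Since $h$ is weakly continuous, it has a maximizer, of mass at most $2\,{\rm vol}(B)/\alpha$. The maximizer is nonzero, because small nonzero measures give $h>0$. Its $g$ decreases strictly along rays, so $\{g=1\}$ is a null set.

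Let $A=\{g>1\}$. Differentiating $h$ in the direction of a point mass at $V$ gives $\int_An(z;V)dz\ge1-\alpha$. Differentiating in the direction of $\Lambda$ gives $\int_Ag=(1-\alpha)\Lambda(\mathcal W)$. Every feasible $a$ therefore has $\int(a-1_A)g\ge0$, and
$$\int a-{\rm vol}(A)\ge\int(a-1_A)(1-g)\ge0 .$$
Equality forces $a=1_A$ almost everywhere.

If $\mathcal W_m\to\mathcal W$, the maximizers have masses bounded above and away from zero. Along any weakly convergent subsequence, $g_m$ converges uniformly, and the two optimality conditions pass to the limit. The limit therefore defines $A(\mathcal W)$. It exceeds $1$ at the origin and decreases strictly to zero along rays. Hence the functions $\|\cdot\|_{A(\mathcal W_m)}$ converge locally uniformly.

The ellipsoid has least volume under the single constraint at $M$, by the Neyman–Pearson lemma. This proves the last claim. $\square$

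*Proof of Theorem 1(i).* The functions $\phi$ form a weak-* compact subset of $L^\infty(\mathbb R^r)$, and each required inequality defines a closed subset. It suffices to satisfy the inequalities to within $3\eta$, for arbitrary $\eta>0$ and finitely many pairs $(\theta_a,\gamma_a)$.

*Step 1: approximation.* By a diagonal argument, there is $\delta>0$ with the following property. For all large $N$, every population within distance $\delta$ of $\gamma_a$ and with $\theta_N=\theta_a$ has rejection probability in
$$I_a=[\beta_-(\theta_a,\gamma_a)-\eta,\ \beta_+(\theta_a,\gamma_a)+\eta].$$

Replace each coordinate by its conditional mean on a fine finite partition of the line. This gives finitely supported marginals, with probability vectors $g^0=(g^0_1,\ldots,g^0_J)$ and a common mean. Mix the image of $\gamma_a$ with a small multiple of the product law. We obtain a coupling $\gamma_a'$ of $g^0$ that gives positive mass to every point of the product support. For $\varepsilon>0$ put
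$$V_a'=V(\gamma_a')+\varepsilon^2K\,{\rm diag}(1-p_j)K^{\mathrm T}.$$
Choose the approximation and $\varepsilon$ so that, for every $a$:

- the convolution $\gamma_a'*\mathcal N(0,\varepsilon^2I)$ is within $\delta/2$ of $\gamma_a$;
- $\mathcal N(0,V_a')$ is within $\eta$ of $\mathcal N\{0,V(\gamma_a)\}$ in total variation.

*Step 2: priors that give the same law to the data.* Fix $\kappa>0$. Draw independent $g_j\sim{\rm Dirichlet}(\kappa N_jg_j^0)$. The measure
$$\gamma_a(g)=\gamma_a'+\textstyle\bigotimes_jg_j-\bigotimes_jg^0_j$$
has marginals $g$ and is positive near $g^0$. Where it is not positive, use $\bigotimes_jg_j$ instead. Given $g$, draw independent $U_i\sim\gamma_a(g)$. Set $Y_i=U_i+\varepsilon\xi_i$, with independent standard normal $\xi_i\in\mathbb R^J$.

Let $\mathcal D$ consist of $W$ and the observed coordinates of all $U_i$ and $\xi_i$. Then $\phi_N$ is a function of $\mathcal D$, and the law of $\mathcal D$ does not depend on $a$.

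*Step 3: the posterior of $\theta_N$.* Let $\hat g_j$ be the observed frequencies of $U_i(j)$ in group $j$. Let $\Xi$ be block diagonal with blocks $\{{\rm diag}(g_j^0)-g_j^0g_j^{0\mathrm T}\}/p_j$. Then
$$H_N=N^{1/2}(\hat g-g^0)\to H\sim\mathcal N\{0,(1+\kappa^{-1})\Xi\}.$$
Given $\mathcal D$, the $g_j$ are independent ${\rm Dirichlet}\{N_j(\kappa g_j^0+\hat g_j)\}$. With $\kappa'=\kappa/(1+\kappa)$, the conditional law of $N^{1/2}(g-\hat g)+\kappa'H_N$ therefore tends in probability to $\mathcal N\{0,(1-\kappa')\Xi\}$.

Let $m_j^g(y)=E\{U\mid U(j)=y\}$ under $\gamma_a(g)$, and let $e_j$ be the $j$th unit vector. For each $j$, $\sum_yg_j(y)m_j^g(y)$ is the mean of $\gamma_a(g)$. Consequently,
$$E(\bar U\mid g,\mathcal D)-\bar U^{\rm obs}=\sum_j\sum_y(g_j-\hat g_j)(y)\{ye_j-(N_j/N)m_j^g(y)\}.$$
Define the linear map $A_ah=\sum_{j,y}h_j(y)\{ye_j-p_jm_j^{g^0}(y)\}$. Since $m_j^g$ is continuous at $g^0$,
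$$N^{1/2}(\bar U-\bar U^{\rm obs})=A_aN^{1/2}(g-\hat g)+R_N+o_p(1),$$
where $R_N=N^{1/2}\{\bar U-E(\bar U\mid g,\mathcal D)\}$. Given $(g,\mathcal D)$, the $U_i$ are bounded and independent. Thus $R_N$ is conditionally asymptotically normal, with covariance $C_a=\sum_jp_jE[{\rm cov}\{U\mid U(j)\}]$ computed under $\gamma_a'$. With $D$ and $\Sigma$ also computed under $\gamma_a'$, the law of total covariance gives
$$A_a\Xi A_a^{\mathrm T}+C_a=\sum_j\big(p_j^{-1}\Sigma_{jj}e_je_j^{\mathrm T}-\Sigma e_je_j^{\mathrm T}-e_je_j^{\mathrm T}\Sigma+p_j\Sigma\big)=D-\Sigma .$$

Write $\varepsilon N^{1/2}K\bar\xi=S_N+S_N'$, separating the observed and unobserved coordinates. The term $S_N'$ is exactly normal, with covariance $\varepsilon^2K\,{\rm diag}(1-N_j/N)K^{\mathrm T}$, and is independent of $\mathcal D$ and the $U_i$. Put $Z_N'=N^{1/2}K\bar U^{\rm obs}+S_N$, which is a function of $\mathcal D$.

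Convolution with the law of $S_N'$ turns weak convergence into uniform convergence of densities. Hence $\theta_N$ has a continuous conditional density $f_a(t\mid\mathcal D)$, bounded uniformly in $N$ and $\mathcal D$, and
$$\sup_t\big|f_a(t\mid\mathcal D)-n(t-Z_N'+\kappa'KA_aH_N;\,V_a^\kappa)\big|\to0\tag{S1}$$
in probability. Here $V_a^\kappa=V_a'-\kappa'KA_a\Xi A_a^{\mathrm T}K^{\mathrm T}$.

The marginals $g^0$ have a common mean, so $N^{1/2}K\bar U^{\rm obs}=LH_N$ for a fixed matrix $L$. The matrix $L\Xi L^{\mathrm T}$ is Neyman's bound for $g^0$ and is positive definite. Thus $(Z_N',H_N)\to(Z',H)$, where $Z'=LH+S$ and $S$ is normal, independent of $H$, with a law free of $\kappa$.

*Step 4: conditioning on the effect.* Condition the $a$th prior on $\theta_N=\theta_a$. Explicitly, reweight the law of $(U_i)$ in proportion to $n(\theta_a-N^{1/2}K\bar U;\varepsilon^2KK^{\mathrm T})$, and then condition the normal vector $\bar\xi$ on the linear constraint. The resulting population is still independent of $W$.

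The normalizing constant is $E\{f_a(\theta_a\mid\mathcal D)\}$, which has a positive limit by (S1). The weights are therefore bounded. The law of $(\xi_i-\bar\xi)$ is unchanged, and $\bar\xi\to0$ in probability. It follows that the population converges in probability to $\gamma_a'*\mathcal N(0,\varepsilon^2I)$.

By Bayes' formula, the rejection probability averaged over this conditional prior is
$$b_{a,N}=E\{\phi_Nf_a(\theta_a\mid\mathcal D)\}\big/E\{f_a(\theta_a\mid\mathcal D)\}.$$
The formula holds at every value of $\theta_a$, because both descriptions of the conditional law of $\mathcal D$ are weakly continuous in that value. By Step 1, all limit points of $b_{a,N}$ lie in $I_a$.

Take a subsequence along which $(Z_N',H_N,\phi_N)$ converges in law to $(Z',H,\Phi)$. This limit is common to all $a$. By (S1),
$$b_a=\frac{E\{\Phi\,n(\theta_a-Z'+\kappa'KA_aH;V_a^\kappa)\}}{E\{n(\theta_a-Z'+\kappa'KA_aH;V_a^\kappa)\}}\in I_a.\tag{S2}$$

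*Step 5: removing the nuisance coordinates.* As $\kappa\to0$, $\Omega={\rm cov}(Z')=\kappa^{-1}L\Xi L^{\mathrm T}+O(1)$. With respect to the measure $dz\,{\rm pr}(H\in dh\mid Z'=z)$, consider the functions
$$u_\kappa=e^{-z^{\mathrm T}\Omega^{-1}z/2}\,n(\theta_a-z+\kappa'KA_ah;V_a^\kappa),\qquad u_0=n(\theta_a-z;V_a').$$
Given $Z'=z$, the vector $H$ has mean $O(|z|)$ and covariance $O(\kappa^{-1})$, so $\kappa'H\to0$ in probability. Dominated convergence gives $\int(u_0-u_\kappa)_+\to0$.

Moreover, $\int u_0=1$ and $\int u_\kappa=n(\theta_a;\Omega')/n(0;\Omega)$, where
$$\Omega'={\rm cov}(Z'-\kappa'KA_aH)+V_a^\kappa=\Omega+O(1).$$
Hence $\int u_\kappa\to1$, and therefore $\int|u_\kappa-u_0|\to0$.

These estimates do not involve $\Phi$. We can thus choose $\kappa$ in advance so that, with $\phi(z)=E(\Phi\mid Z'=z)$, each $b_a$ in (S2) is within $\eta$ of $\pi_\phi(\theta_a,V_a')$. By Step 1, it is then within $2\eta$ of $\pi_\phi\{\theta_a,V(\gamma_a)\}$. $\square$

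*Proof of Theorem 1(ii).* Define the continuous function
$$\phi_\epsilon(z)=E\,\phi\{(1-\epsilon)^{1/2}z+\epsilon^{1/2}V_1(G)^{1/2}\xi\},$$
and put $s(G')=\max_{V\in\mathcal V(G')}\pi_{\phi_\epsilon}(0,V)$. By Lemma S1, $s$ is continuous. The convexity of $\mathcal V(G)$ gives $s(G)\le\alpha$. Thus $\psi_N=\alpha\phi_\epsilon(Z)/\max\{\alpha,s(\hat G)\}$ is valid and has the stated limiting power.

Let $\bar\psi_N$ be its average over all assignments with the observed outcomes fixed. The test $\alpha\psi_N/\max(\alpha,\bar\psi_N)$ is exact. Validity of $\psi_N$ for the imputed population of Lemma S2 gives $\bar\psi_N\le\alpha+o_p(1)$. The modification therefore changes no limits. $\square$

*Proof of Corollary 1.* Choose bounded functions $u_j$ that, under $G_j$, have mean zero and nonzero covariance with $y_j$. For small $t_{jl}$, the density $1+\sum_{j<l}t_{jl}u_j(y_j)u_l(y_l)$ relative to the product law defines a member of $\Gamma(G)$. These laws vary all pairwise covariances freely. The map $\Delta\mapsto K\Delta K^{\mathrm T}$ is a bijection from symmetric matrices with zero diagonal to symmetric $r\times r$ matrices. Hence $\mathcal V(G)$ has nonempty interior.

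The function $\phi$ of Theorem 1 has $\pi_\phi(0,V)=\alpha$ on that interior. Uniqueness of the Laplace transform in the variable $zz^{\mathrm T}$ gives $\phi(z)+\phi(-z)=2\alpha$ almost everywhere. Thus $\pi_\phi(\theta,V)+\pi_\phi(-\theta,V)=2\alpha$. $\square$

*Proof of Theorem 2.* For (i), take $\phi$ from Theorem 1. By Fubini's theorem,
$$\mathcal E(\gamma)\ge\int[1-\pi_\phi\{\theta,V(\gamma)\}]\,d\theta=\int(1-\phi)\,dz\ge v(G).$$

For (ii), $\mathcal W(G)$ is a compact set of nonsingular members of $\mathcal V(G)$, and it is continuous in $G$. Lemma S3 makes $T$ a continuous function of $(Z,\hat G,\xi)$. Write $\epsilon=\epsilon(G)$. For equal marginals, $\mathcal W(G)$ has the largest element $(1-\epsilon)V_0+\epsilon V_1$, so $A\{\mathcal W(G)\}$ is the corresponding ellipsoid. Under $V_0$, the limit law of $T^2$ is then $\chi^2_r/x$, and Lemma S2 applies.

The limiting acceptance probability is the probability of $A\{\mathcal W(G)\}$ under
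$$\mathcal N\{(1-\epsilon)^{1/2}\theta,\ (1-\epsilon)V(\gamma)+\epsilon V_1\}.$$
At $\theta=0$ it is at least $1-\alpha$. Its integral over $\theta$ is $(1-\epsilon)^{-r/2}{\rm vol}[A\{\mathcal W(G)\}]$. This volume is at most $v(G)$, because it is a minimum under fewer constraints. $\square$

*Proof of Theorem 3.* The function $x_M$ is positive and continuous by Lemma S1. For equal marginals, the maximum defining it is attained at $V_0$. Lemma S2 gives (i).

For (ii), equal marginals give the largest element $V_0$. Conversely, suppose a largest element exists. Like $V_*$, it maximizes the variance of every pairwise difference. These variances determine the matrix, so it equals $V_*$. Rank preservation therefore minimizes ${\rm var}_\gamma(c^{\mathrm T}Y)$ for every contrast $c$.

Let $u<u'$ be continuity points of all the quantile functions, and put $\delta_j=G_j^{-1}(u')-G_j^{-1}(u)\ge0$. In the rank-preserving coupling, exchange the intervals $(u,u+h)$ and $(u',u'+h)$ for treatment $j$ only. The variance of $c^{\mathrm T}Y$ changes by
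$$-2hc_j\delta_j\sum_{l\ne j}c_l\delta_l+o(h).$$
For distinct $j,l,m$, take $c=t(e_j-e_m)+e_l-e_m$. Minimality gives $t\delta_j(\delta_l-\delta_m-t\delta_m)\le0$ for all real $t$. Hence $\delta_j(\delta_l-\delta_m)=0$. The vector $\delta(u,u')$ is therefore constant whenever it has two nonzero entries.

For $u_0$ near $0$ and $u_1$ near $1$, all entries of $\delta(u_0,u_1)$ are positive, so it is constant. For $u$ between them, it equals $\delta(u_0,u)+\delta(u,u_1)$. Since $J\ge3$, one summand has two nonzero entries. That summand is constant, and hence so is the other. The quantile functions thus differ by constants, which vanish because the means agree.

For (iii), $V\preceq M$ implies that the quantile of $z^{\mathrm T}M^{-1}z$ is at most $x$, with equality only if $V=M$. For unequal marginals, (ii) shows that $M\notin\mathcal V(G)$. Compactness gives $x_M(G)<x$. The limiting rejection region is then strictly larger than that of the Wald test. $\square$

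*Proof of Theorem 4.* The constraint at $V_*$ alone shows that $v(G)\ge{\rm vol}\{z:z^{\mathrm T}V_*^{-1}z\le x\}$. If $x_{V_*}(G)=x$, the test attains this volume by Lemma S2. For $J=2$, $V_*$ is the largest element of $\mathcal V(G)$, so the equality always holds.

For general $J$, let $\Psi(V,M)={\rm pr}(z^{\mathrm T}M^{-1}z>x)$ with $z\sim\mathcal N(0,V)$. At $V=M$, its gradient in $V$ is a positive multiple of $M^{-1}$. Fix equal marginals $G^0$ with variance $\sigma^2$, and write $V_0=V_0(G^0)$. The off-diagonal entries of $K^{\mathrm T}V_0^{-1}K$ are $-p_jp_l/\sigma^2<0$. Hence $K^{\mathrm T}\nabla_V\Psi(V,M)K$ has negative off-diagonal entries for all $V,M$ in some ball around $V_0$.

Suppose that $G^m\to G^0$ and that $V^m\in\mathcal V(G^m)$ satisfies $\Psi(V^m,V_*^m)>\alpha$. Along a subsequence, $V^m\to V\preceq V_0$ with $\Psi(V,V_0)\ge\alpha$. This forces $V=V_0$, so $V^m$ and $V_*^m$ eventually lie in the ball. By the last statement of Lemma S1, $\Psi(\cdot,V_*^m)$ is nonincreasing on the segment from $V_*^m$ to $V^m$. Thus $\Psi(V^m,V_*^m)\le\alpha$, a contradiction. $\square$

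Theorem 5 needs two more lemmas. The first concerns matrices. The second is a tail inequality, proved with the differentiation identities of Bock et al. (1987) and Székely & Bakirov (2003).

**Lemma S4.** *Let $B\succeq0$. Suppose that $aa^{\mathrm T}-B$ has a positive eigenvalue $e$, necessarily its only one, and that its other eigenvalues sum to $-f$. Then $ef\le|a|^2{\rm tr}(B)-a^{\mathrm T}Ba$.*

*Proof.* Let $w$ be the unit eigenvector for $e$. Put $b=Bw/(w^{\mathrm T}Bw)^{1/2}$, or $b=0$ if $Bw=0$. Then $B'=B-bb^{\mathrm T}\succeq0$ and $B'w=0$. The matrix $aa^{\mathrm T}-bb^{\mathrm T}$ has rank at most two and also has the eigenvalue $e$. Write its trace as $e-f_1$. Then
$$ef_1=|a|^2|b|^2-(a^{\mathrm T}b)^2,\qquad f=f_1+{\rm tr}(B').$$
Since $B'w=0$ and $e\le(a^{\mathrm T}w)^2$,
$$|a|^2{\rm tr}(B')-a^{\mathrm T}B'a\ge(a^{\mathrm T}w)^2{\rm tr}(B')\ge e\,{\rm tr}(B').$$
Adding this to the expression for $ef_1$ proves the claim. $\square$

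**Lemma S5.** *Assume Condition 2, and put $k=u^{-1}-1$. Let $0<e\le\nu$, and let $f_2,\ldots,f_r\in[0,1]$ have sum $f$ with $f-e\ge kef$. For independent standard normal $\xi_l$,*
$${\rm pr}\Big\{(1+e)\xi_1^2+\sum_{l\ge2}(1-f_l)\xi_l^2>x\Big\}\le\alpha .$$

*Proof.* Decreasing the $f_l$ increases the probability, so we may assume $f=e/(1-ke)$. Put $c_l=f_l/f$. For $0\le t\le e$, set
$$f(t)=t/(1-kt),\qquad\lambda_1=1+t,\qquad\lambda_l=1-c_lf(t),\qquad Q=\sum_l\lambda_l\xi_l^2 .$$
Since $t<u$, we have $f(t)<1$. At $t=0$, ${\rm pr}(Q>x)=\alpha$. We show that this probability is nonincreasing in $t$.

Let $h_l$ be the density of $Q+\lambda_l\chi^2_2$, with independent summands. Laplace transforms give $\partial\,{\rm pr}(Q>x)/\partial\lambda_l=h_l(x)$. As $f'(t)=(1-kt)^{-2}$, it suffices to prove
$$h_1(x)/h_l(x)\le(1-kt)^{-2}\qquad(l\ge2).\tag{S3}$$

Let $h$ be the density of $Q+\lambda_1\chi^2_2+\lambda_l\chi^2_2$, again with independent summands. Laplace transforms also give $h_1=h+2\lambda_lh'$ and $h_l=h+2\lambda_1h'$. With $\rho=-2h'(x)/h(x)$,
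$$h_1(x)/h_l(x)=(1-\lambda_l\rho)/(1-\lambda_1\rho),$$
which is nondecreasing in $\rho<1/\lambda_1$.

The density $h$ belongs to a weighted sum of $J+3$ squared normals, with weights $\mu_i$, say. In polar coordinates, $h(x)\propto x^{(J+1)/2}E(e^{-xS/2})$, where $S=\sum_i\vartheta_i^2/\mu_i$ and $\vartheta$ is uniform on the unit sphere. Since $S$ and $e^{-xS/2}$ have nonpositive covariance,
$$\rho\le E(S)-\frac{J+1}x\le1+\frac3{J+3}\Big\{\frac{f(t)}{1-f(t)}-\frac t{1+t}\Big\}-\frac{J+1}x .$$
The expression in braces equals $(1+u)t^2/\{(u-t)(1+t)\}$ and increases with $t$. Condition 2 therefore gives $\rho\le1-u=k/(1+k)$. This is below $1/\lambda_1$ because $kt<1$. Hence
$$\frac{h_1(x)}{h_l(x)}\le\frac{1+kc_lf(t)}{1-kt}\le\frac{1+kf(t)}{1-kt}=\frac1{(1-kt)^2},$$
which is (S3). $\square$

*Proof of Theorem 5.* Let $q=(p_j^{1/2})$, $w=(q_j\omega_j)$ and $a=w-q$. Then $a\perp q$ and $|a|^2=\nu$. The matrix $\Pi=I-wq^{\mathrm T}$ has range $q^\perp$, and $\Pi\Pi^{\mathrm T}=I-qq^{\mathrm T}+aa^{\mathrm T}$.

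Let $\eta_j$ be the standardized coordinates of $Y\sim\gamma$. Put $y=(q_j\eta_j)$ and $\bar\eta=\sum_jp_j\eta_j$. By the finite population central limit theorem, the vector with entries $N_j^{1/2}\{\bar Y^{\rm obs}(j)-\bar Y(j)\}/\sigma_j$ tends to $\zeta\sim\mathcal N\{0,I-E(yy^{\mathrm T})\}$. Under $H_0({\rm Neyman})$, $X_*^2\to|\Pi\zeta|^2$. On $q^\perp$,
$${\rm cov}(\Pi\zeta)=I+aa^{\mathrm T}-B,\qquad B={\rm cov}(\Pi y),\qquad \Pi y=(y-q\bar\eta)-a\bar\eta.\tag{S4}$$
If all the $\eta_j$ coincide, then $B=aa^{\mathrm T}$ and the limit is $\chi^2_r$. In particular, Lemma S2 applies to $X_*^2/x$.

Put $d_j=E(\eta_j-\bar\eta)^2$ and $s=\sum_jp_jd_j=1-E(\bar\eta^2)$. Then $2E(\eta_j\bar\eta)=2-s-d_j$, and
$${\rm tr}(B)=\sum_jp_jE(\eta_j-\omega_j\bar\eta)^2=\nu+\sum_jp_j(\omega_j-\nu)d_j.\tag{S5}$$
With $k=u^{-1}-1$, Condition 2 gives $\omega_j-\nu\ge k\nu$. Thus ${\rm tr}(B)-\nu\ge k\nu s$. Projecting $\Pi y$ in (S4) orthogonally to $a$ removes its last term, so
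$$|a|^2{\rm tr}(B)-a^{\mathrm T}Ba\le\nu E|y-q\bar\eta|^2=\nu s .$$

If $aa^{\mathrm T}\preceq B$, the limit of $X_*^2$ is stochastically at most $\chi_r^2$. Otherwise, take $e\le\nu$ and $f$ as in Lemma S4. Then
$$f-e={\rm tr}(B)-\nu\ge k\nu s\ge kef ,$$
and Lemma S5 gives $\beta_+(0,\gamma)\le\alpha$.

For a location-scale family, rank preservation makes all the $\eta_j$ coincide. The limit of $X_*^2$ is then a quadratic form in $Z$ that has the $\chi_r^2$ law under $V_*$. It therefore equals $Z^{\mathrm T}V_*^{-1}Z$, and optimality follows as in Theorem 4. In the coordinates of (S4), $V_*$ is $I$ and $V_0$ is $I+aa^{\mathrm T}$. The volumes of their ellipsoids thus have ratio $(1+\nu)^{1/2}$. $\square$

*Proof of Corollary 2.* Let $m=\min_j\omega_j$ and $R=2.5$. The $\omega_j$ lie in $[m,Rm]$ and have weighted mean $1$, so $\nu\le(Rm-1)(1-m)$. Maximizing over $m$ gives
$$\nu\le(R-1)^2/(4R)=0.225,\qquad \nu/m\le(R^{1/2}-1)^2<0.34 .$$
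Take $u=0.45$. The first inequality in Condition 2 holds. The left side of the second is at most $0.584<1/1.7$.

It remains to check that $x\le1.7(r+2)$. For $r\le31$, the tabulated quantiles give $x/(r+2)<1.59$. For $r\ge32$, use ${\rm pr}\{\chi_r^2\ge r+2(rt)^{1/2}+2t\}\le e^{-t}$ (Laurent & Massart, 2000, Lemma 1) with $t=3$. $\square$

*Proof of Remark 2.* Here $\omega_2=\omega_3=3/7$ and $\nu=32/49>3/7$. For independent standard normal $\xi_0,\xi_1$, take $\eta_1=\xi_0$ and $\eta_{2},\eta_3=(1-t)^{1/2}\xi_0\pm t^{1/2}\xi_1$. Then $d_1=O(t^2)$ and $d_2=d_3=t+O(t^2)$.

The matrix $aa^{\mathrm T}-B$ is $O(t)$. By (S5), its trace is $(2/3)(\nu-3/7)t+O(t^2)$. At the identity covariance, the gradient of ${\rm pr}(|z|^2>x)$ is a positive multiple of $I$. The limiting rejection probability therefore exceeds $\alpha$ for small $t>0$. $\square$
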